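# Manifold Learning: The Limits of Eigenvector Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian Eigenmaps and Diffusion Maps collapse a long strip, because their first eigenvectors all vary along its length. A standard remedy is to select other eigenvectors, and on the strip two suffice. We show that selection gains at most a constant factor in the worst case. For every $k\ge2$ we construct a convex planar domain, of aspect ratio less than $3k/4$, on which no $k$ Neumann eigenfunctions, of any indices, separate points. The order is optimal: on every convex planar domain of aspect ratio $c$, the first $O(c)$ eigenfunctions separate points. Without convexity, there are domains arbitrarily close to a square on which no finite set of eigenfunctions does so.

## 1. Introduction

Spectral methods for dimension reduction describe each data point by a few eigenvectors of a neighborhood matrix. Two widely used examples are Laplacian Eigenmaps (LEM; Belkin and Niyogi, 2003) and Diffusion Maps (DFM; Coifman and Lafon, 2006). Goldberg, Zakai, Kushnir and Ritov (2008) showed that the normalization in these methods has a price. Their criterion predicts failure above aspect ratio $2$ for a grid, and above $4$ for a more general class of samples. They also noted that on a strip of aspect ratio greater than $k$, the first $k$ limiting coordinates ignore the width.

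On the strip the missing information can be found further up the spectrum. It is natural to ask whether a few well-chosen eigenvectors always suffice. Whitney's dimension count suggests that five should, since five functions in general position separate the points of a surface.

Gerber et al. (2007) independently identified the problem of repeated eigendirections. Dsilva et al. (2018) and Chen and Meilă (2019) proposed algorithms that select eigenvectors. Jones et al. (2008) proved that selected eigenfunctions give local charts. On a closed manifold the whole sequence of eigenfunctions gives an embedding (Bérard et al., 1994). So does an initial segment, whose length is bounded in terms of dimension, curvature, injectivity radius and volume (Bates, 2014; Portegies, 2016). We know of no earlier planar domain that defeats every selection, and of no sharp upper bound in terms of the aspect ratio.

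Section 2 describes the algorithms, and Section 3 defines success. Section 4 analyzes a sharp corner, which is the source of the obstruction. Section 5 states the theorems, Section 6 returns to random samples, and Section 7 concludes. The longer proofs are in the Appendix.

There are two main conclusions. First, over convex planar domains of aspect ratio at most $c$, the worst-case number of eigenfunctions needed to separate points is of order $c$, whether or not selection is allowed. In particular, every pair can fail at an aspect ratio below $1.4$. Second, without convexity this number can be infinite at an aspect ratio arbitrarily close to $1$.

## 2. Description of the algorithms

Let $z_1,\dots,z_n$ be an independent uniform sample from a bounded domain $\Omega\subset\mathbb R^2$. Join two points when their distance is less than $r_n$, and let $W$ and $D$ be the adjacency and degree matrices. LEM minimizes $\sum W_{ij}\|y_i-y_j\|^2$ subject to $Y'DY=I$ and $Y'D\mathbf 1=0$. The columns of the solution are the first nonconstant eigenvectors of $I-D^{-1}W$. A *selection rule* returns any other set of these eigenvectors.

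The limiting problem is
$$-\Delta\varphi=\lambda\varphi\ \text{ in }\Omega,\qquad \partial_n\varphi=0\ \text{ on }\partial\Omega, \tag{1}$$
understood weakly in $H^1(\Omega)$. We write $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ for its eigenvalues and $\varphi_i$ for orthonormal eigenfunctions. DFM reweights the graph and rescales the output coordinates, and has the same limiting problem (Coifman and Lafon, 2006). Until Section 6 we work with (1).

## 3. Embedding quality

Let $\sigma^2\ge\tau^2$ be the eigenvalues of the covariance of the uniform distribution on $\Omega$. As in Goldberg et al. (2008), the *aspect ratio* is $c=\sigma/\tau$.

Those authors require the output to resemble an affine image of the sample. We require much less. A set of functions *separates* $\Omega$ if no two distinct interior points receive the same values from all of them. When this fails, no post-processing can recover the domain.

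Let $N_{\rm sel}(\Omega)$ be the least number of eigenfunctions that separate $\Omega$. Let $N_{\rm first}(\Omega)$ be the least $N$ such that $\varphi_1,\dots,\varphi_N$ separate $\Omega$ for every choice of ordered eigenbasis. Clearly $N_{\rm sel}\le N_{\rm first}$. For the strip $(0,c)\times(0,1)$ we have $N_{\rm first}=\lfloor c\rfloor+1$ and $N_{\rm sel}=2$.

## 4. Analysis of a sharp corner

Near a sufficiently sharp corner, $k$ eigenfunctions typically span approximately the same space of functions, whatever their indices. A small change of the boundary there can therefore make all $k$ of them agree at two points. This section sets up that mechanism.

### 4.1 Coordinates

Let $S=\{\zeta=x+iy:|y|<\pi/2\}$. We describe a domain by a conformal map $F:S\to\Omega$ with $F'=e^{\Theta}$. Then (1) becomes
$$-\Delta u=\lambda\rho u\ \text{ in }S,\qquad u_y=0\ \text{ on }\partial S,\qquad \rho=e^{2\operatorname{Re}\Theta}. \tag{2}$$
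We call $\rho$ the *weight*. We say that $\Theta$ is *admissible with opening* $\gamma\in(0,1)$ if the following hold on some wider strip:

- $\Theta$ is holomorphic, $\Theta'$ is bounded, and $e^{\Theta}$ decays exponentially as $|x|\to\infty$;
- $\Theta(\zeta)-\gamma\zeta$ tends to a real constant as $x\to-\infty$;
- $\Theta(\zeta)-\overline{\Theta(\bar\zeta)}=O(e^{x})$.

Thus $x=-\infty$ is a nearly symmetric corner of angle $\pi\gamma$.

Let $T$ be the integral operator on $S$ with kernel
$$-\frac{(x-x')_+}{\pi}+\sum_{n\ge1}\frac{e^{-n|x-x'|}}{\pi n}\cos n\Big(y+\frac\pi2\Big)\cos n\Big(y'+\frac\pi2\Big).$$
It is a right inverse of $-\Delta$ with Neumann conditions. For $0<t<1$ it is bounded on the space $B_t$ of continuous functions with norm $\sup e^{-tx}|f|$.

Let $\mathcal W$ be the Banach space of continuous complex functions on $\bar S$ with norm $\sup(1+|x|)^4|\rho|$. A positive eigenvalue is *good* if none of its eigenfunctions vanishes at $x=-\infty$. A good eigenvalue is simple, and we normalize its eigenfunction by $u_i(-\infty)=1$. A weight is *good* if all its positive eigenvalues are good.

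**Lemma 4.1.** *For positive $\rho\in\mathcal W$, problem (2) has discrete spectrum, and each $\lambda_i$ is continuous in $\rho$. Each eigenfunction is bounded and satisfies*
$$u=u(-\infty)+\lambda T(\rho u). \tag{3}$$
*If $\lambda_i$ is good, then $\lambda_i$ and the values of $u_i$ extend holomorphically to a ball around $\rho$ in $\mathcal W$. There they are uniformly bounded and satisfy (3) with $u_i(-\infty)=1$. In particular, goodness of $\lambda_i$ is an open condition.*

The proof is in Appendix A.1.

### 4.2 An expansion shared by all eigenfunctions

Assume $2k\gamma<1$, and set
$$s=\min\{2(k+1)\gamma,\ \tfrac12+k\gamma\}<1,\qquad \varepsilon=s-2k\gamma>0.$$
For a weight $\rho\in B_{2\gamma}$, define $E_0=1$ and $E_l=T(\rho E_{l-1})\in B_{2l\gamma}$ for $l\le k$. If $\rho$ is also bounded, then $\rho\in B_\varepsilon$. Iterating (3) $k+1$ times gives
$$u_i=1+\lambda_iE_1+\dots+\lambda_i^kE_k+O(e^{sx}). \tag{4}$$
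Expansions at corners are classical (Kondrat'ev, 1967). What matters here is that the $E_l$ do not depend on $i$, and that the coefficients of $k$ eigenfunctions form a Vandermonde matrix.

### 4.3 The wedge

A *bump* is a function $\operatorname{Im}e^{-(\zeta-x_0)^2}$ with $x_0$ real. It is harmonic and odd in $y$. Multiplying $\rho$ by the exponential of a real multiple of a bump adds a Gaussian to $\Theta$. This preserves admissibility and the opening.

The weight $e^{2\gamma x}$ describes an infinite wedge. Let $h_j$ be the bump with $x_0=j$. For the weight $\exp(2\gamma x+\sum_{j=1}^k a_jh_j)$ and a point $p\in S$, put
$$m_l(a)=E_l(p)-E_l(\bar p),\qquad l=1,\dots,k.$$

**Lemma 4.2.** *Let $2k\gamma<1$. Then $m(0)=0$. If $p=x+i\pi/4$ with $x$ large, the Jacobian of $m$ at $0$ is invertible.*

*Proof.* At $a=0$ we have $E_l=(-1)^le^{2l\gamma x}/((2\gamma)^ll!)^2$, so $m(0)=0$. Fix $j$. The derivatives $v_l=\partial E_l/\partial a_j$ are odd in $y$ and satisfy
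$$v_0=0,\qquad v_l=T\big(e^{2\gamma x}(v_{l-1}+h_jE_{l-1})\big).$$
Write $v_l=\hat v_l(x)\sin y+r_l$, where $r_l$ contains the modes $n\ge3$, and define $\hat h_j$ likewise. On those modes $T$ is bounded on $B_t$ for $|t|<3$. By induction $r_l\in B_t$ for $-3+2(l-1)\gamma<t<3$. Hence $r_l=O(e^{-2x})$.

For the first mode we use formal series in $\lambda$, modulo $\lambda^{k+1}$. With $\hat v=\sum\lambda^l\hat v_l$ and $E=\sum\lambda^lE_l$,
$$-\hat v''+\hat v-\lambda e^{2\gamma x}\hat v=f,\qquad f=\lambda e^{2\gamma x}\hat h_jE .$$
The homogeneous equation has the solutions
$$P^\pm=\sum_{n\le k}\lambda^np_n^\pm e^{(\pm1+2n\gamma)x},\qquad p_0^\pm=1,\quad p_n^\pm=\frac{p_{n-1}^\pm}{1-(\pm1+2n\gamma)^2}.$$
Their Wronskian is constant in $x$, and its $n$-th coefficient is a multiple of $e^{2n\gamma x}$. It therefore equals $2$, and
$$\hat v=\tfrac12P^-\int_{-\infty}^xP^+f+\tfrac12P^+\int_x^\infty P^-f .$$
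Indeed, both sides solve the equation and have coefficients that are $o(e^{|x|})$. As $x\to+\infty$, it follows that $\hat v=\frac12P^-\int_{\mathbb R}P^+f+O(e^{-2x})$.

Write $EP^+=\sum\lambda^nq_ne^{(1+2n\gamma)x}$. Both $E_n$ and $p_n^+$ have sign $(-1)^n$, so $q_n\ne0$. With $t_l=1+2l\gamma\in(1,2)$, the coefficient of $\lambda^l$ in $\int_{\mathbb R} P^+f$ is
$$\Gamma_{lj}=q_{l-1}\int\hat h_je^{t_lx}dx=-\frac{2q_{l-1}}{\sqrt\pi}\,e^{t_lj+t_l^2/4}\int_{-\pi/2}^{\pi/2}\sin(t_ly)\sin y\,dy .$$
The last integral is positive. So $\Gamma$ is a Vandermonde matrix with nonzero row factors, and is invertible.

The Jacobian is therefore $2^{-1/2}e^{-x}L_x\Gamma+O(e^{-2x})$, where $L_x$ is unit lower triangular with entries $p^-_{l-n}e^{2(l-n)\gamma x}$. Since $L_x^{-1}=O(e^{2(k-1)\gamma x})=o(e^x)$, it is invertible for large $x$. ∎

## 5. Analysis for general planar domains

### 5.1 Main results

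**Theorem 5.1.** *For every $k\ge2$ there is a bounded convex planar domain with simple Neumann spectrum and aspect ratio less than $3k/4$ that is not separated by any $k$ eigenfunctions. It can be taken arbitrarily close to the isosceles triangle with apex angle $\pi/(2k)$.*

That triangle has aspect ratio $\cot(\pi/4k)/\sqrt3<3k/4$. For $k=2$ the value is $1.393\ldots$

**Theorem 5.2.** *There are Jordan domains, with boundary curves arbitrarily close to that of a square, whose Neumann spectrum is discrete and simple and which are not separated by any finite set of eigenfunctions.*

In both theorems the boundary is analytic except at two points. The next result shows that Theorem 5.1 has the right order, and that Theorem 5.2 has no convex analogue.

**Theorem 5.3.** *There are absolute constants $\Lambda$ and $C$ with the following property. A bounded convex planar domain of inradius $r$ is separated by its eigenfunctions with $\lambda_i\le\Lambda/r^2$. Consequently $N_{\rm first}\le Cc$.*

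**Corollary 5.4.** *For $c\ge3/2$, with suprema over convex planar domains of aspect ratio at most $c$,*
$$\tfrac43c<\sup N_{\rm sel}\le\sup N_{\rm first}\le Cc .$$

The corollary follows by taking $k=\lfloor4c/3\rfloor$. Theorems 5.1 and 5.2 are proved in Appendix A.6, and Theorem 5.3 in Appendix A.7.

### 5.2 The steps of the construction

There are countably many sets of $k$ indices. We give each set its own pair of colliding points, each pair much closer to the corner than the previous one.

A *collision list* for a good weight $\rho$ is a finite list of pairs $(i,p)$, with $p\in S$ and $\operatorname{Im}p>0$, such that $u_i(p)=u_i(\bar p)$. A list of length $N$ is *adjustable* if there are bumps $g_1,\dots,g_N$ with the following property. For the weight $\rho\exp(\sum b_jg_j)$, the $N$ differences $u_i(p)-u_i(\bar p)$ have invertible Jacobian at $b=0$. The empty list is adjustable. We write
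$$\|\Psi\|_\vartheta=\sup_{\bar S}e^{\vartheta|x|}(|\Psi|+|\Psi'|).$$

**Lemma 5.5.** *For every admissible $\Theta$ there is an admissible $\Theta+\Psi$ with the same opening, a good weight, and arbitrarily small $\|\Psi\|_1$.*

In the next two lemmas, $\Theta$ is admissible with opening $\gamma$, and has a good weight and an adjustable collision list. Each lemma produces a function $\Theta+\Psi$ that again has these properties and retains the old collisions. The function $\Psi$ is holomorphic on $|y|<\pi$, and can be taken arbitrarily small on any given compact subset of that strip.

**Lemma 5.6.** *Let $2k\gamma<1$, let $0\le\vartheta<\varepsilon$, and let $I$ be a set of $k$ positive indices. The list can be extended by the pairs $(i,p)$, $i\in I$, for one common point $p$. The opening is unchanged, and $\|\Psi\|_\vartheta$ is arbitrarily small.*

**Lemma 5.7.** *The opening can be reduced to at most $3\gamma/4$. The change of $\rho$ in $\mathcal W$ and the increase of $\sup_S|\operatorname{Im}\Theta|$ are arbitrarily small.*

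## 6. Asymptotics for random samples

Suppose that $\Omega$ is a bounded Lipschitz domain, $r_n\to0$, and $r_n\sqrt n/(\log n)^{3/4}\to\infty$. García Trillos and Slepčev (2018, Corollary 1.7 of the arXiv version) proved that the following holds almost surely. For each $i$, the $i$-th LEM eigenvectors, scaled to unit mean square, are precompact in their $TL^2$ topology, and every limit is an eigenfunction for $\lambda_i$. Convergence in $TL^2$ implies weak convergence of the joint empirical law of the points and the eigenvector entries.

**Corollary 6.1.** *Let $\Omega$ be a domain from Theorem 5.1, and let $r_n$ be as above. Almost surely, for every fixed selection of $k$ indices, with outputs $y_1,\dots,y_n\in\mathbb R^k$, and every bounded continuous $g:\mathbb R^k\to\mathbb R^2$,*
$$\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\|g(y_j)-z_j\|>0 .$$

*Proof.* Otherwise, pass to a subsequence along which the average tends to zero and the $k$ eigenvectors converge. Their limit $\varphi$ satisfies $g\circ\varphi=\mathrm{id}$ almost everywhere, and hence everywhere by continuity. Then $k$ eigenfunctions separate $\Omega$, a contradiction. ∎

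## 7. Concluding remarks

The strip shows that the first eigenvectors can be the wrong ones. Theorem 5.1 shows that there may be no right ones, unless their number grows linearly with the aspect ratio. By Theorem 5.3, once that many are allowed, up to a constant factor, selection is not needed to separate a convex domain.

These results concern exact recovery. The domains are tuned and the collisions lie near one corner, so we do not claim that the error in Corollary 6.1 is large, or that typical domains behave this way. Methods that change the optimization problem after each coordinate (Blau and Michaeli, 2017; Ting and Jordan, 2020) are not covered. We leave open the best constant in Corollary 5.4 and its analogue in higher dimensions.

## Appendix A. Detailed proofs

### A.1 Proof of Lemma 4.1

Let $\mathcal H$ have squared norm $\int_S|\nabla u|^2+\int_{|x|<1}|u|^2$. Then
$$\int|u(x,y)|^2dy\le C(1+|x|)\|u\|_{\mathcal H}^2. \tag{5}$$
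So $\int\rho|u|^2$ is a compact form on $\mathcal H$ that depends continuously on $\rho$. This gives discreteness and, by min–max, continuity.

By (5) and local elliptic estimates, an eigenfunction is $O((1+|x|)^{1/2})$. If $f=O((1+|x|)^{-3})$, then $Tf\to0$ at $-\infty$ and $Tf=-\pi^{-1}x_+\int f+O(1)$. The function $u-\lambda T(\rho u)$ is harmonic, satisfies the Neumann condition and grows at most linearly, so it is affine in $x$. Its growth at $-\infty$ forces it to be constant. This proves (3). Since $\lambda\int\rho u=0$, the function $u$ is bounded.

Let $\mathcal X$ be the space of continuous functions with norm $\sup|u|/(1+|x|)$. The operator $u\mapsto T(\rho u)$ is compact on $\mathcal X$, because apart from a term of rank one it maps the unit ball to a bounded equicontinuous family. Hence the map
$$(u,\lambda)\mapsto\Big(u-1-\lambda T(\rho u),\ \int\rho u\Big)$$
has a Fredholm derivative of index zero.

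Let $(v,\mu)$ be in the kernel of this derivative at $(u_i,\lambda_i)$. Then $v\in\mathcal H$, $v(-\infty)=0$ and $-\Delta v=\lambda_i\rho v+\mu\rho u_i$. Pairing with $u_i$ gives $\mu=0$, and goodness gives $v=0$. The holomorphic implicit function theorem now applies. The uniform bound follows from $\int\rho u=0$. ∎

### A.2 Proof of Lemma 5.5

This is a genericity argument of the kind introduced by Uhlenbeck (1976); see also Henry (2005).

Fix a wider strip on which $\Theta$ is admissible. Let $\mathcal E$ be the Banach space of holomorphic $\Psi$ there with $\sup e^{|x|}|\Psi|<\infty$. Each $\Theta+\Psi$ is admissible on a slightly smaller strip. By Baire's theorem and Lemma 4.1, it suffices to show that each $\lambda_i$ is good on a dense subset of $\mathcal E$.

Suppose that $\lambda_i$ is nowhere good on some open set. Move to a point of that set at which its multiplicity is least, and call the resulting function $\Theta$ again. The multiplicity is constant nearby. We first find solutions $u,v$ of (2), with $\lambda=\lambda_i$, such that
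$$\int\rho\,uv\operatorname{Re}\Psi=0\qquad\text{for all }\Psi\in\mathcal E. \tag{6}$$

*Case 1: the eigenvalue is multiple.* It does not split, so its first-order perturbation matrix is scalar. Thus (6) holds with $u=v=f_1+if_2$, where $f_1,f_2$ are real orthonormal eigenfunctions.

*Case 2: it is simple, and its eigenfunction $u$ vanishes at $-\infty$ for all nearby weights.* Let $\chi(x)$ be smooth, equal to $x$ near $-\infty$ and to $0$ near $+\infty$. Green's formula gives $\int(\Delta\chi+\lambda\rho\chi)u=-\pi u(-\infty)=0$. By the Fredholm alternative, (2) has a solution $v\in\chi+\mathcal H$ with $\int\rho uv=0$. The derivative of $u$ in the direction $\Psi$ satisfies
$$-\Delta\dot u-\lambda\rho\dot u=(2\lambda\operatorname{Re}\Psi+\dot\lambda)\rho u,\qquad \dot u(-\infty)=0 .$$
Pairing with $v$ gives (6).

Now let $Z$ be a complex multiple of $e^{-(\zeta-x_0)^2}$. Equation (6) extends to $\Psi=Z'+Z\Theta'$, since $\Psi(t\zeta)\in\mathcal E$ for $0<t<1$ and we may let $t\uparrow1$. Regarding $Z$ as a vector field, we have $2\rho\operatorname{Re}\Psi=\operatorname{div}(\rho Z)$. Because $Z$ is conformal,
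$$\operatorname{div}\Big[(Z\cdot\nabla u)\nabla v+(Z\cdot\nabla v)\nabla u+(\lambda\rho uv-\nabla u\cdot\nabla v)Z\Big]=\lambda uv\operatorname{div}(\rho Z).$$
Hence $\int_{\partial S}(\lambda\rho uv-u_xv_x)\,Z\cdot n=0$.

Let $b_\pm(x)$ be the real parts, or the imaginary parts, of $\lambda\rho uv-u_xv_x$ on the two edges. They are integrable. A Fourier transform in $x_0$ gives $e^{\pi\xi/2}\hat b_+(\xi)=e^{-\pi\xi/2}\hat b_-(\xi)$. Both $|\hat b_\pm|$ are even, so both vanish. Therefore $u_xv_x=\lambda\rho uv$ on $\partial S$.

In Case 1, $u_x/u$ is real on $\partial S$ wherever $u\ne0$. So a nonzero real combination of $f_1,f_2$ vanishes on a boundary interval. In Case 2, $v_x\to1$ at $-\infty$, so on an edge $u$ solves $u_x=(\lambda\rho v/v_x)u$ with a coefficient that is integrable at $-\infty$. Since $u(-\infty)=0$, it vanishes on a half-line. In either case an eigenfunction has zero Cauchy data on an interval, contrary to Holmgren's theorem. ∎

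### A.3 Goodness along analytic curves

Lemma 5.5 does not preserve collisions. The following variant of the analytic-path argument of Hillairet and Judge (2009) will do so.

**Lemma A.1.** *Let $\rho_t$ be a real-analytic curve of positive weights in $\mathcal W$, defined on an open interval and decaying exponentially in $|x|$, uniformly in $t$. Assume that*
$$\omega(t)=\sup_S|\partial_t\log\rho_t|/(1+|x|)$$
*is integrable, and that $\rho_t$ tends in $\mathcal W$ to a good weight at one end of the interval. Then $\rho_t$ is good for all but countably many $t$.*

*Proof.* By Rellich's theorem (Kato, 1976, Chapter VII), the eigenvalues and eigenfunctions locally form analytic branches. Normalize a branch by $\int\rho_tu^2=1$. Then
$$|\lambda'|\le\lambda\,\omega(t)\int(1+|x|)\rho_tu^2\le C\omega(t)\,\lambda\log(2+\lambda).$$
For the second inequality, split the integral at $|x|=C\log(2+\lambda)$ and use (5) on the outer part. Thus each branch is bounded and continues over the whole interval. There are countably many branches, and $u(-\infty)$ is analytic along each by (3).

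Suppose that uncountably many $\rho_t$ are not good. Then two eigenvalue branches coincide identically, or $u(-\infty)$ vanishes identically on one branch. Either way, some bounded branch is never good. This contradicts Lemma 4.1 near the good end. ∎

### A.4 Proof of Lemma 5.6

Fix $p$ from Lemma 4.2, and let $g_j$ be the bumps that adjust the old list. For large $X$, consider the weight
$$\rho\exp\Big(\sum b_jg_j(\zeta)+\sum_{j=1}^ka_jh_j(\zeta+X)\Big). \tag{7}$$
Let $G$ be the vector of differences in the old list. Let $\mathcal D$ have entries $u_i(p-X)-u_i(\bar p-X)$, $i\in I$. By Lemma 4.1, both are holomorphic in $(b,a)$ on a polydisc that does not depend on $X$.

As $X\to\infty$, the weight (7) converges in $\mathcal W$ to its value at $a=0$. So $G\to G_0(b)$, where $G_0(0)=0$ and $G_0$ has invertible Jacobian at $0$.

The matrix $V=(\lambda_i^l)_{i\in I,\,1\le l\le k}$ has a uniformly bounded inverse if the polydisc is small. Set $\widetilde{\mathcal D}_l=e^{2l\gamma X}(V^{-1}\mathcal D)_l$. By (4),
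$$\widetilde{\mathcal D}_l=e^{2l\gamma X}\big(E_l(p-X)-E_l(\bar p-X)\big)+O(e^{-\varepsilon X}). \tag{8}$$
Let $A=\lim_{x\to-\infty}e^{-2\gamma x}\rho$. Evaluate (7) at $\zeta-X$ and multiply by $e^{2\gamma X}$. The result is bounded in $B_{2\gamma}$ and converges pointwise to $A\exp(2\gamma x+\sum a_jh_j)$. By dominated convergence, $\widetilde{\mathcal D}_l\to A^lm_l(a)$.

By Vitali's theorem the convergence is locally uniform, with derivatives. So $(G,\widetilde{\mathcal D})$ tends to a map with a nondegenerate zero at the origin.

At $(b,a)=0$ we have $G=0$. Moreover, the part of $\rho$ that is odd in $y$ is $O(\min(1,e^x))$, and
$$E_l^{\rm odd}=T\big(\rho^{\rm even}E_{l-1}^{\rm odd}+\rho^{\rm odd}E_{l-1}^{\rm even}\big).$$
By induction $E_l^{\rm odd}\in B_s$, so (8) is $O(e^{-\varepsilon X})$ at the origin. Consequently, for all large $X$, the map $(G,\mathcal D)$ has a unique zero near the origin. It is real and nondegenerate, and
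$$(b(X),a(X))=O(e^{-\varepsilon X}). \tag{9}$$

We next show that this zero is analytic in $X$, with a derivative of the same order. Replace $X$ by $X+\xi$. In $G$, the variable $\xi$ enters only through the bumps, which are entire in $x$. To compute $\mathcal D$, translate the strip by $\xi$. The new bumps and the evaluation points then stay fixed, while $\rho$ and the $g_j$ are evaluated at $(x-\xi,y)$.

By admissibility, both descriptions are holomorphic in $\xi$ on a complex disc that does not depend on $X$. All the bounds above hold uniformly on this disc, with $Ae^{-2\gamma\xi}$ in place of $A$. So the zero is holomorphic in $\xi$ and obeys (9). Cauchy's estimate gives $(b'(X),a'(X))=O(e^{-\varepsilon X})$.

Insert this zero into (7). The resulting curve satisfies Lemma A.1, with $\omega(X)=O(e^{-\varepsilon X})$ and limit $\rho$ at $X=\infty$. Its weight is therefore good for arbitrarily large $X$. Finally, (9) gives $\|\Psi\|_\vartheta=O(e^{-(\varepsilon-\vartheta)X})$, and $\Psi\to0$ on compact sets. ∎

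### A.5 Proof of Lemma 5.7

Add $\frac{t\gamma}2\log(1+e^{-\zeta-X})$ to $\Theta$. For $0<t<1$ the result is admissible with opening $(1-t/2)\gamma$. The weight is multiplied by $|1+e^{-\zeta-X}|^{t\gamma}$. It converges to $\rho$ in $\mathcal W$ as $X\to\infty$, uniformly for complex $|t|<3/2$.

For large $X$, the implicit function theorem restores the collisions by bumps with small holomorphic coefficients $b(t)$, where $b(0)=0$. The list remains adjustable. Lemma A.1 gives a good weight for some $t\in(1/2,1)$.

It remains to bound $\operatorname{Im}\Theta$. For $x\ge-X/2$ it changes by $o(1)$. For $x\le-X/2$ it was $\gamma y+o(1)$, and $\operatorname{Im}\log(1+e^{-\zeta-X})$ lies between $0$ and $-y$. So its supremum norm increases by at most $o(1)$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

*Starting domains.* For $\gamma,\gamma'\in(0,1)$ and $0<\beta\le2$, put
$$\Theta^\beta(\zeta)=\gamma\zeta-\frac{\gamma+\gamma'}\beta\log(1+e^{\beta\zeta}).$$
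For $\beta=2$ this gives the Schwarz–Christoffel map onto a kite with end angles $\pi\gamma$ and $\pi\gamma'$. For $\beta<2$ it is admissible, and the maps converge uniformly to that of the kite as $\beta\uparrow2$.

Along the upper edge, $\operatorname{Im}\Theta^\beta$ decreases from $\pi\gamma/2$ to $-\pi\gamma'/2$ at the rate
$$\frac{(\gamma+\gamma')\sin(\pi\beta/2)}{2\cosh\beta x+2\cos(\pi\beta/2)}. \tag{10}$$
Along the lower edge it increases at the same rate. In particular, $\sup_S|\operatorname{Im}\Theta^\beta|<\pi/2$.

*Passing to a limit.* We shall apply Lemma 5.5 once, and then Lemmas 5.6 and 5.7 repeatedly. Choose the successive changes so small that:

- the functions $\Theta$ converge locally uniformly on a neighborhood of $\bar S$, and the weights converge in $\mathcal W$;
- $\sup_S|\operatorname{Im}\Theta|$ stays below a constant less than $\pi/2$;
- all weights after step $j$ lie in a closed ball on which $\lambda_1,\dots,\lambda_j$ are good.

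The limiting weight is then good, so its spectrum is simple. Every collision persists, by Lemma 4.1.

The limiting map has $\operatorname{Re}F'>0$ on $\bar S$, so integration along segments shows that it is injective. Since $|F'|\le C(1+|x|)^{-2}$, it extends continuously to the two ends, where $\operatorname{Re}F$ has its strict minimum and maximum. Thus $\Omega=F(S)$ is a Jordan domain bounded by two analytic graphs.

The same bound on $F'$ shows that $F$ is uniformly close to the starting map when the changes are small. Each collision gives two distinct interior points $F(p)$ and $F(\bar p)$.

*Proof of Theorem 5.1.* Take $\gamma$ slightly below $1/(2k)$ and $\gamma'$ slightly below $1$. After scaling, the kite is close to the stated triangle. Fix $0<\vartheta<\varepsilon$, and start from $(1-\eta)\Theta^\beta+\eta\Theta^\vartheta$ with $\beta<2$ close to $2$ and $\eta>0$ small. By (10), both edges turn at a rate of at least a constant times $e^{-\vartheta|x|}$.

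Enumerate all sets of $k$ positive indices. Apply Lemma 5.5, and then apply Lemma 5.6 to each set in turn. If $\sum\|\Psi\|_\vartheta$ is small enough, both turning rates remain positive. The upper graph is then concave and the lower graph is convex, so $\Omega$ is convex. Every set of $k$ eigenfunctions has a collision. ∎

*Proof of Theorem 5.2.* Take $\gamma=\gamma'=1/2$, so that the kite is a square. Start from $\Theta^\beta$ with $\beta<2$ close to $2$, and apply Lemma 5.5. For $k=1,2,\dots$, use Lemma 5.7 until the opening is less than $1/(2k)$. Then use Lemma 5.6 with $I=\{1,\dots,k\}$ and $\vartheta=0$. Every finite set of positive indices lies in one of these sets. ∎

### A.7 Proof of Theorem 5.3

Scale $\Omega$ to have inradius $1$, and let $L\ge2$ be its diameter. In this subsection $C$ denotes an absolute constant. Let $P_-,P_+$ be the endpoints of a diameter. Choose a conformal $F:S\to\Omega$ with $F(\pm\infty)=P_\pm$, such that the preimage of an incenter has $x=0$.

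**Lemma A.2.** *There is an absolute $\kappa\in(0,1]$ such that $F$ is $\kappa$-Hölder on $S\cap\{|\operatorname{Re}\zeta-x|\le1\}$, with constant $Ce^{-|x|/(2L)}$, for every $x$.*

*Proof.* Let $d$ be the distance to $\partial\Omega$, and let $h$ be the hyperbolic distance. The function $d$ is concave and the hyperbolic density is at most $2/d$. Integrating along a segment gives
$$h(z,z_1)\le\frac{2|z-z_1|}{d(z_1)}\Big(1+\log_+\frac{d(z_1)}{d(z)}\Big). \tag{11}$$
Put $d_x=d(F(x))$. Taking $z_1$ to be the incenter, and using $h(F(x),z_1)\ge|x|$, gives $d_x\le Ce^{-|x|/(2L)}$.

We claim that the image of $Q=S\cap\{|\operatorname{Re}\zeta-x|\le2\}$ has diameter at most $Cd_x$. We use Corollary 4.18 of Pommerenke (1992): if a boundary arc has harmonic measure at least $\alpha$ at $z$, then some hyperbolic geodesic from $z$ to the arc has Euclidean length at most $K(\alpha)d(z)$.

Apply this at $F(x\pm4)$, to the arcs of both edges whose abscissas are within $1$ of $x\pm4$. We obtain two cross-cuts that enclose $F(Q)$. By Koebe's theorem they lie within $Cd_x$ of $F(x)$.

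Let $P$ lie on a boundary arc $P_1P_2$ between these cross-cuts. By convexity, and because $P_-P_+$ is a diameter,
$$\angle P_1PP_2\ge\angle P_-PP_+\ge\pi/3.$$
So $|P-P_1|\le2|P_1-P_2|$, which proves the claim.

Now use (11) with $z_1=F(x)$ and $z=F(\zeta)$, $\zeta\in Q$. Since $h(z,z_1)\ge\log(1/\cos y)$, we get $d(z)\le Cd_x(\cos y)^\kappa$. Koebe's theorem gives $|F'|\le Cd_x(\cos y)^{\kappa-1}$ on $Q$, and integration gives the Hölder bound. ∎

Fix distinct $p,q\in\Omega$ and write $\delta(u)=u(p)-u(q)$. Let $U$ be the part of $\Omega$ within $L/10$ of $\{p,q\}$. We call $H$ *$m$-harmonic* on $U$ if there are continuous $H_j\in H^1(U)$ with $H_0=H$, $H_m=0$ and $-\Delta H_j=H_{j+1}$, weakly with Neumann conditions on $\partial\Omega$.

**Lemma A.3.** *There is an integer $1\le m\le CL$ with the following property. Let $u$ be in the domain of the $(m+1)$-st power of the Neumann Laplacian, with $|u|\le1$ and $|\Delta^mu|\le1$. Then some $m$-harmonic $H$ on $U$ satisfies $\delta(H)=\delta(u)$ and $|H|\le e^{CL}$.*

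*Proof.* If $|p-q|>L/4$, a locally constant $H$ will do. Otherwise we may label the diameter so that both points are at least $L/4$ from $P_+$.

Use the coordinate $w=ie^\zeta$ in the upper half-plane, also for $p$ and $q$. Lemma A.2 gives $|F(\zeta)-P_+|\le CLe^{-x/(2L)}$ for $x\ge0$, so $|w|\le e^{CL}$ on $U$. Extend all functions evenly across the real axis, and let $\nu$ be the corresponding extension of the area measure of $\Omega$. By Lemma A.2, discs satisfy
$$\nu\big(D(w,t|w|)\big)\le C\min(|w|,|w|^{-1})^{1/L}\,t^{2\kappa},\qquad t\le\tfrac12. \tag{12}$$
Summing over dyadic annuli gives $\nu(D(0,t))\le CL\min(1,t^{1/L})$.

*Step 1: potentials.* For real $a$, define
$$K_a(r)=\sup_w\int_{r\le|w'-a|<2r}\Big(1+\log_+\frac r{|w-w'|}\Big)d\nu(w').$$
Suppose that $K_a(r)\le Mr^b$ for all $r$, and that $|g|\le|w-a|^{t-b}$, where $0\le b\le t<3$ and $t\notin\mathbb Z$. Then $-\Delta R=g\nu$ has an even solution with
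$$|R|\le CM\operatorname{dist}(t,\mathbb Z)^{-2}|w-a|^t. \tag{13}$$
To see this, put $n=\lfloor t\rfloor$ and $z=(w-a)/(w'-a)$. Integrate $g\,d\nu$ against the Weierstrass kernel
$$-\frac1{2\pi}\Big(\log|1-z|+\operatorname{Re}\sum_{j=1}^nz^j/j\Big).$$
This kernel is $O(|z|^{n+1})$ for $|z|\le1/2$, is $O(|z|^n\log|z|)$ for $|z|\ge2$, and has a logarithmic singularity in between. Dyadic summation gives (13).

Locally, $R$ is a harmonic function plus a difference of continuous logarithmic potentials, so it has finite energy. On $\Omega$, away from $P_+$, it is therefore a weak Neumann solution of $-\Delta R=g$.

Suppose next that $b=5/(2N)$, where $5\nmid N$, and that $|g|\le1$. Applying (13) $N$ times gives a solution of $(-\Delta)^NR=g$ on $\Omega$ with
$$|R|\le(CM)^N|w-a|^{5/2}. \tag{14}$$
Here we used $\prod_{l\le N}\operatorname{dist}(lb,\mathbb Z)^{-2}\le C^N$. Indeed, on either side of an integer, the $j$-th nearest of the numbers $b,2b,\dots,Nb$ is at distance at least $jb/5$, and $\prod_{j\le J}5/(jb)\le e^{5/b}$.

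*Step 2: vanishing at the end of the diameter.* By (12), $K_0(r)\le Cr^b$ for $0\le b\le1/L$. Choose $m_1\in[5L/2,5L/2+2]$ and an absolute $m_2\ge5/(4\kappa)$, both integers not divisible by $5$. Put $m=m_1+m_2+1$. Applying (14) with $N=m_1$ to $g=(-\Delta)^mu$ gives a function $g_1$ with $|g_1|\le e^{CL}|w|^{5/2}$.

*Step 3: vanishing near $p$.* Let $a=\operatorname{Re}p$. We claim that
$$K_a(r)\le CL^2\min\{1,(r/|a|)^{2\kappa}\},$$
where the minimum is $1$ if $a=0$. For $r\le|a|/10$ and for $r\ge10|a|$, this follows directly from (12). In the remaining range $r\le e^{CL}$, and
$$K_a(r)\le\nu(\mathbb C)+\sup_w\int_0^r\nu(D(w,t))\frac{dt}t\le CL^2.$$
Here we used (12) for $t\le|w|/2$, and $D(w,t)\subset D(0,3t)$ otherwise.

Split $g_1$ into its parts inside and outside $D(a,|a|)$. The inner part is at most $e^{CL}|a|^{5/2}$. To it we apply (14) with $N=m_2$ and $M=CL^2|a|^{-5/(2m_2)}$, so that the powers of $|a|$ cancel. The outer part is at most $e^{CL}|w-a|^{5/2}$. To it we apply (13) $m_2$ times with $b=0$. Add the results, and apply (13) once more with $b=0$.

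We obtain $R$ with $(-\Delta)^mR=(-\Delta)^mu$ on $\Omega$. Both $R$ and its Laplacian on $\Omega$ are bounded by $e^{CL}|w-a|^{5/2}$.

*Step 4: a harmonic correction.* Put $\ell=\max(|p-a|,|q-a|)$. We claim that
$$|\delta(R)|\le e^{CL}\ell^{3/2}|p-q|. \tag{15}$$
If $|p-q|>\operatorname{Im}p/4$, then $\ell\le5|p-q|$ and (15) is immediate. Otherwise, the density of $\nu$ is subharmonic in the upper half-plane, so it is at most $CL/(\operatorname{Im}p)^2$ on $D(p,\operatorname{Im}p/2)$. The interior gradient estimate for Poisson's equation then gives (15).

If $|\operatorname{Re}(q-a)|\ge|p-q|/10$, the function $f=\operatorname{Re}(w-a)$ has $|\delta(f)|\ge|p-q|/10$. If not, $f=\operatorname{Re}[(w-a)^2]$ has
$$|\delta(f)|\ge|(\operatorname{Im}p)^2-(\operatorname{Im}q)^2|-(\operatorname{Re}(q-a))^2\ge\ell|p-q|/2.$$
Both choices of $f$ are even and harmonic. Since $\ell\le e^{CL}$, the number $\alpha=\delta(R)/\delta(f)$ satisfies $|\alpha|\le e^{CL}$. Take $H=u-R+\alpha f$. ∎

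*Proof of Theorem 5.3.* On a convex domain, $\|\nabla^2v\|_2\le\|\Delta v\|_2$ for $v$ in the domain of the Neumann Laplacian (Grisvard, 1985, Chapter 3). Sobolev's inequality, after an affine change of variables, gives
$$\|v\|_\infty\le L^C(\|v\|_2+\|\Delta v\|_2). \tag{16}$$
Suppose that $\delta(\varphi_i)=0$ whenever $\lambda_i\le\Lambda$, where $\Lambda\ge1$ will be chosen below. Put
$$J^2=\sum_{\lambda_i>\Lambda}\delta(\varphi_i)^2\lambda_i^{-2m-2}.$$
By (16), $J$ is finite. It is positive, because smooth compactly supported functions separate $p$ from $q$. The function
$$u=J^{-1}\sum_{\lambda_i>\Lambda}\delta(\varphi_i)\lambda_i^{-2m-2}\varphi_i$$
has $\delta(u)=J$ and $\|\Delta^ju\|_2\le1$ for $j\le m+1$. By (16) and Lemma A.3, there is an $m$-harmonic $H$ on $U$ with $\delta(H)=J$ and $\|H\|_2\le e^{CL}$. Extend it by zero.

We now remove the high frequencies of $H$ without changing it near $p$ and $q$, using finite propagation speed as in Cheeger et al. (1982). Let $n=\lceil AL\rceil$, with $A$ a large absolute constant, and let $\eta=L/(20n)$. Define
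$$M(\xi)=P(\xi)\Big(\frac{\sin\eta\xi}{\eta\xi}\Big)^n,$$
where $P$ is the Taylor polynomial of $(\eta\xi/\sin\eta\xi)^n$ of degree $2m-2$. Then $M$ is even, has exponential type $L/20$, and equals $1+O(\xi^{2m})$.

Cauchy's estimate on $|\xi|=1/\eta$ gives $|P(\xi)|\le2^n(\eta\xi)^{2m}$ for $\xi\ge8/\eta$. Hence, in that range,
$$\xi^{2m+2}|M(\xi)|\le\eta^{-2m-2}8^{4m+2}4^{-n}\le e^{CL\log A-AL}. \tag{17}$$
By the Paley–Wiener theorem, $M(\xi)=\int\psi(t)\cos(t\xi)\,dt$ with $\psi$ supported in $|t|\le L/20$. Also $\int\psi=1$, and $\int t^{2j}\psi=0$ for $1\le j<m$.

For $|t|\le L/20$, local uniqueness for the Neumann wave equation gives
$$\cos(t\sqrt{-\Delta})H=\sum_{j<m}\frac{(-1)^jt^{2j}}{(2j)!}H_j$$
near $p$ and $q$. Therefore $M(\sqrt{-\Delta})H=H$ near these points.

Take $\Lambda=(320A)^2\ge(8/\eta)^2$. By Cauchy–Schwarz and (17),
$$J=\delta(H)=\sum_{\lambda_i>\Lambda}\delta(\varphi_i)M(\sqrt{\lambda_i})\langle H,\varphi_i\rangle\le J\,e^{CL\log A-AL}.$$
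This is impossible for large $A$, which proves the first assertion.

Finally, $\Omega$ lies in an $L\times3$ rectangle. A square grid cuts it into at most $CL\Lambda$ convex pieces of diameter less than $\pi/\sqrt\Lambda$. The first positive Neumann eigenvalue of a convex set is at least $\pi^2/\mathrm{diam}^2$ (Payne and Weinberger, 1960). By Neumann bracketing, $\Omega$ has at most $CL\Lambda$ eigenvalues in $[0,\Lambda]$.

A planar convex body lies between two fixed multiples of its covariance ellipse, so $L\le Cc$. Thus $N_{\rm first}\le Cc$. ∎
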